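# Collaborative Clustering: Exact Sample Complexity under Random and Adaptive Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative clustering, $n$ items have to be grouped from the ratings of users with hidden preferences. Each user sees a list of $w$ items and rates each of them with probability $q$. Ok, Yun, Proutiere and Mochaourab found the number of ratings required up to a constant factor when $1\le wq=o(\sqrt n)$, and conjectured that their lower bound is exact. We determine the exact constant for all $w$ and $q$ and every sublinear number of errors, and show that the conjectured value is never attained in that range. We also determine the exact constant when lists of any length $w=o(n)$ are chosen adaptively. It is given by a linear program that prescribes which clusters should be shown together. Both limits are attained in polynomial time without knowledge of the preference distribution, which may have infinitely many user types.

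**Keywords:** collaborative clustering, sharp threshold, adaptive sampling

## 1. Introduction

A single rating may say nothing about an item, because its meaning depends on the taste of the user who gave it. That user's other ratings help to interpret it, even when they are too few to identify the taste. Ok et al. (2017) formalized the task of clustering items in this situation. They proved lower bounds on the number of ratings under random and adaptive assignment. Their algorithm SplitSpec matches the first bound up to an unspecified constant, and they left the exact sample complexity open.

We find the exact sample complexity in both scenarios. The central object is the *context* of a rating, meaning the other ratings of the same user together with the clusters of the items rated. Under adaptive assignment every item on a list is both a target and a context for the others, so the composition of the lists must be optimized.

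### 1.1. Model and Objectives

The items $v\in\mathcal V=[n]$ have independent labels $\sigma(v)\in[K]$ with law $\alpha$, where $K\ge2$ and $\alpha_{\min}=\min_k\alpha_k>0$. The clusters are $\mathcal V_k=\sigma^{-1}(k)$.

**Rating statistics.** The users $u\in[m]$ have independent hidden preference vectors $P_u$, drawn from an arbitrary law $\beta$ on $[\eta,1-\eta]^K$ with $\eta>0$. Given labels and preferences, the ratings $X_{uv}\sim\mathrm{Bernoulli}(P_{u,\sigma(v)})$ are independent. Finitely supported $\beta$ gives the model of Ok et al.

For all $i\ne j$ we assume that $\beta(P_i\neq P_j)>0$ and, if $w=1$, that $\mathbb EP_i\ne\mathbb EP_j$. Otherwise two clusters cannot be told apart.

**Available ratings.** User $u$ is assigned a set $\mathcal W_u$ of $w$ items and rates each of them independently with probability $q$. The rated set is $\mathcal R_u$. Under *random assignment* the sets $\mathcal W_u$ are independent and uniform. Under *adaptive assignment* the algorithm chooses $\mathcal W_u$ after seeing the ratings of earlier users.

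**Performance.** Let $\mathrm{err}$ be the number of misclassified items, minimized over renamings of the clusters. We want $\mathrm{err}<s$, where $1\le s=o(n)$. The case $s=1$ is exact recovery. Write
$$r=wq/n,\qquad b=\log(n/s).$$
The parameters $K,\alpha,\beta$ and a margin $\epsilon\in(0,1)$ are fixed, and constants $c,C>0$ depend only on them. The quantities $m$, $s$, $w\in[n]$ and $q\in(0,1]$ may vary with $n$. "With high probability" (w.h.p.) refers to $n\to\infty$.

### 1.2. Main Results

The results involve two divergences, $H$ and $A$, defined in (2) and (3) below. The mean number of ratings is $mwq$.

**Sample complexity – Random assignment.**

**Theorem 1.** *Under random assignment, if $mwq\le(1-\epsilon)\,n\log(n/s)/H$, then every algorithm has $\mathrm{err}\ge s$ w.h.p., even if it knows $\alpha$ and $\beta$.*

**Sample complexity – Adaptive assignment.**

**Theorem 2.** *Under adaptive assignment, if $mwq\le(1-\epsilon)\,n\log(n/s)/A$, then every algorithm has $\mathrm{err}\ge s$ w.h.p., even if it knows $\alpha$ and $\beta$.*

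**The ContextScore algorithm and its efficiency.** The algorithm of Section 4 runs in time polynomial in $n$ and $m$. It is not given $\alpha$, $\beta$, $\eta$ or $\epsilon$.

**Theorem 3.** *ContextScore achieves $\mathrm{err}<s$ w.h.p. in each of the following cases.*

*(i) Assignment is random and $mwq\ge(1+\epsilon)\,n\log(n/s)/H$.*

*(ii) Assignment is adaptive, $w=o(n)$ and $mwq\ge(1+\epsilon)\,n\log(n/s)/A$. Three rounds of assignment suffice.*

We compare these statements with those of Ok et al.

1. Their Theorem 3 requires $mwq\ge Cn\log(n/s)$ for an unspecified $C$, together with $1\le wq=o(\sqrt n)$, $(wq)^2m=o(n^2)$ and finitely many user types. Theorems 1 and 3(i) give the optimal constant and need none of these conditions.
2. Their lower bound is $n\log(n/s)/D$, for an inter-cluster divergence $D$. Proposition 5 shows that $D\ge(1+c)H$ whenever $wq=o(n)$, so this bound is not tight. The same holds for their criterion on the mean number of errors, as one sees by applying Theorem 1 with $2s$. The ratio $D/H$ can be arbitrarily large (Section 5).
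3. They give no adaptive algorithm. Theorems 2 and 3(ii) settle the adaptive problem for all sublinear lists. By Proposition 5, adaptivity then always saves a constant fraction of the ratings.

## 2. Related Work

For the stochastic block model, Abbe and Sandon (2015) expressed the exact recovery threshold through the Chernoff–Hellinger divergence. Yun and Proutiere (2016) treated labeled edges and general $s$, and Zhang and Tan (2021) treated hyperedges of fixed size. Chen et al. (2016) obtained an exact recovery threshold for samples that show a fixed number of noisy binary labels up to a common flip, which resembles the symmetric two-type case of our model. For bounded $w$, the divergence $H$ belongs to this family. We borrow from this literature the plan of splitting the data, clustering roughly and refining by likelihood ratios.

For bipartite models, Ndaoud et al. (2019) and Braun and Tyagi (2022) cluster one side under conditions of optimal order, without the sharp constant. Zhou and Amini (2018) obtain the sharp exponent when both sides can be recovered. Gao et al. (2016) obtain it for crowdsourcing, with algorithms that estimate each worker's ability. These two results are analogous to our limit $wq\to\infty$, in which the context reveals the user.

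The closest adaptive result is that of Yun and Proutiere (2019). They find the optimal sampling of pairs in the block model, and learn it from a small part of the budget, as we do. Ariu et al. (2019) consider lists, but their users are statistically identical and their adaptive algorithm is evaluated numerically. Neither model has a hidden user who couples the answers on a list. Max–min Kullback–Leibler designs go back to Chernoff (1959), and confirming a tentative decision before retrying is familiar from Yamamoto and Itoh (1979).

Our initialization follows the use of Grothendieck's inequality by Guédon and Vershynin (2016). Lower bounds through single-item tests are standard (Abbe et al., 2016). Lemma 6 gives a form of this reduction that covers dependent and adaptively collected ratings.

## 3. Fundamental Performance Limits

### 3.1. The Two Divergences

A *context* $z=(\mathbf k,\mathbf x)$ is a list of labels with a list of ratings of the same length, possibly empty. For $P\sim\beta$, set
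$$f(\mathbf k;\mathbf x)=\mathbb E\prod_lP_{k_l}^{x_l}(1-P_{k_l})^{1-x_l},\qquad a_i(z)=\frac{f(\mathbf k,i;\mathbf x,1)}{f(\mathbf k;\mathbf x)}.$$
Thus $a(z)\in[\eta,1-\eta]^K$ is the posterior mean of $P$. For $a\in[\eta,1-\eta]^K$, $x\in\{0,1\}$ and $t\in[0,1]$, define
$$\xi_{ij}(a,x)=x\log\frac{a_i}{a_j}+(1-x)\log\frac{1-a_i}{1-a_j},\qquad h^t_{ij}(a)=1-a_i^{1-t}a_j^t-(1-a_i)^{1-t}(1-a_j)^t.$$
Let $\mathrm{kl}_{ij}(a)=\mathrm{kl}(a_i,a_j)$ be the Bernoulli Kullback–Leibler divergence.

A *random context* $Z$ has length $\nu\sim\mathrm{Bin}(w-1,q)$, a label list independent of $P$, and ratings generated from $P$. If $X$ is a further rating by the same user of an item in cluster $i$, then
$$\mathbb E[e^{-t\xi_{ij}(a(Z),X)}\mid Z]=1-h^t_{ij}(a(Z)),\qquad \mathbb E[\xi_{ij}(a(Z),X)\mid Z]=\mathrm{kl}_{ij}(a(Z)).\tag{1}$$

**Random assignment.** Let $Z_\alpha$ be the random context with i.i.d. labels of law $\alpha$, and let $\chi(h)=-r^{-1}\log(1-rh)$. Define
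$$H_{ij}=\max_{t\in[0,1]}\mathbb E\,\chi\big(h^t_{ij}(a(Z_\alpha))\big),\qquad H=\min_{i\ne j}H_{ij}.\tag{2}$$
We have $0\le h^t_{ij}\le1-2\eta$ and $h\le\chi(h)\le h/(1-rh)$, so $\chi$ may be dropped when $wq=o(n)$. The functions $\xi_{ij}$, $\mathrm{kl}_{ij}$, $h^t_{ij}$ and $\chi\circ h^t_{ij}$ are bounded and Lipschitz in $(a,t)$, uniformly in $r$.

**Adaptive assignment.** A *composition* is a vector $\omega\in\mathbb N^K$ with sum $w$. For $\omega_i\ge1$, let $Z_{\omega,i}$ be the random context containing $\mathrm{Bin}(\omega_k-\mathbf 1_{k=i},q)$ copies of each label $k$, independently. Put $d_{ij}(\omega)=\mathbb E\,\mathrm{kl}_{ij}(a(Z_{\omega,i}))$. For a distribution $\mu$ on compositions, define
$$G_{ij}(\mu)=\sum_{\omega:\,\omega_i\ge1}\mu(\omega)\frac{\omega_i}{w\alpha_i}\,d_{ij}(\omega),\qquad A=\max_\mu\min_{i\ne j}G_{ij}(\mu).\tag{3}$$
This is a linear program with $O(w^{K-1})$ variables.

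To describe the size of these quantities, let $\kappa=\mathbb P(\nu\ge1)$. Put $\kappa_{ij}=1$ if $\mathbb EP_i\ne\mathbb EP_j$ and $\kappa_{ij}=\kappa$ otherwise. Let $\kappa_*=\min_{i\neq j}\kappa_{ij}>0$.

**Proposition 4.** *Let $Z$ be a random context and $i\ne j$.*

*(a) $\mathbb P(a_i(Z)\ne a_j(Z))\le\kappa_{ij}$.*

*(b) Suppose that $\mathbb EP_i\ne\mathbb EP_j$, or that each label occurs in $Z$ with probability $\Omega(\kappa)$. For fixed $t\in(0,1)$, both $\mathbb Eh^t_{ij}(a(Z))$ and $\mathbb E\,\mathrm{kl}_{ij}(a(Z))$ are $\Theta(\kappa_{ij})$.*

*(c) $H_{ij}=\Theta(\kappa_{ij})$, and both $H$ and $A$ are $\Theta(\kappa_*)$.*

*(d) Let the labels of $Z$ be drawn without replacement from $n-1$ labels with proportions $\alpha+o(1)$. If $wq=O(1)$, then $\max_t\mathbb Eh^t_{ij}(a(Z))=(1+o(1))H_{ij}$. If $wq\to\infty$, then $\mathbb E\|a(Z)-P\|\to0$ and $\max_t\mathbb E\chi(h^t_{ij}(P))=(1+o(1))H_{ij}$.*

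*(e) Let $Z^R$ keep only the first $R$ ratings of each label in $Z$. Then $\mathbb E\|a(Z)-a(Z^R)\|\le\kappa\delta_R$ for a sequence $\delta_R\to0$ that depends only on $\beta$.*

**Proposition 5.** *If $wq=o(n)$, then $A\ge(1+c)H$ for large $n$. If moreover $\beta$ has finite support, the divergence of Ok et al. satisfies $D\ge(1+c)H$ for large $n$.*

The proofs are in Appendices A and B.

### 3.2. Proof of Theorem 1

Let $Z_{uv}$ consist of the true labels and the ratings of the items in $\mathcal R_u\setminus\{v\}$. For $j\ne\sigma(v)$, set
$$\zeta_{uv}(j)=\mathbf 1_{v\in\mathcal R_u}\,\xi_{\sigma(v)j}(a(Z_{uv}),X_{uv}),\qquad\Lambda_v(j)=\sum_u\zeta_{uv}(j).$$
With $\phi(x)=\min(1,e^{-x})$, define
$$W=\sum_v\max_{j\ne\sigma(v)}\phi(\Lambda_v(j)).$$

**Lemma 6.** *In either scenario, for every algorithm and every $J>0$,*
$$\mathbb P\big(\mathrm{err}<s,\ W\ge(J+1)s\big)\le\frac{2K!}{\alpha_{\min}J}.$$
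*The same holds if $W$ is defined with $P_u$ in place of $a(Z_{uv})$.*

*Proof.* Condition on the observations and the algorithm's randomness, and let $\pi$ be the posterior law of $\sigma$. Let $\sigma^{v,j}$ be $\sigma$ with the label of $v$ changed to $j$. The likelihood is a product over users of values of $f$, times factors that do not depend on $\sigma$. Hence
$$\pi(\sigma^{v,j})=\pi(\sigma)\,(\alpha_j/\alpha_{\sigma(v)})\,e^{-\Lambda_v(j)}.$$

Fix one of the $K!$ renamings $\bar\sigma$ of the output. Let $\mathcal G$ be the set of $\sigma$ at Hamming distance less than $s$ from $\bar\sigma$ for which $W\ge(J+1)s$. For $\sigma\in\mathcal G$,
$$\sum_{v:\,\sigma(v)=\bar\sigma(v)}\ \sum_{j\ne\sigma(v)}\pi(\sigma^{v,j})\ge\alpha_{\min}Js\,\pi(\sigma).$$
Sum over $\mathcal G$. A labeling $\sigma'$ appears on the left at most $s+1$ times. Indeed, $v$ must be one of the at most $s+1$ places where $\sigma'$ differs from $\bar\sigma$, and $(\sigma',v)$ determines $\sigma$. Therefore $\alpha_{\min}Js\,\pi(\mathcal G)\le2s$.

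For the second statement, condition also on the preferences. ∎

It therefore suffices to show that $W/s\to\infty$ in probability. The first moment will come from the classical tilting bound.

**Lemma 7.** *Let $\zeta_u$ be independent, with $|\zeta_u|\le C$ and $\mathbb Ee^{-\zeta_u}=1$. Put $\Lambda=\sum_u\zeta_u$ and $\psi(t)=\log\mathbb Ee^{-t\Lambda}$. Then*
$$\log\mathbb E\phi(\Lambda)\ge\min_{t\in[0,1]}\psi(t)-C'\Big(\sum_u\mathbb P(\zeta_u\ne0)\Big)^{1/2}.$$

*Proof.* The convex function $\psi$ vanishes at $0$ and $1$, so it has a minimizer $t\in(0,1)$ with $\psi'(t)=0$. Under the law $\mathbb P_t$ with density $e^{-t\Lambda-\psi(t)}$, the summands remain independent. There $\Lambda$ has mean zero and variance at most $C'^2\sum_u\mathbb P(\zeta_u\ne0)$. By Jensen's inequality,
$$\mathbb E\phi(\Lambda)\ge e^{\psi(t)}\,\mathbb E_te^{-|\Lambda|}\ge e^{\psi(t)-\mathbb E_t|\Lambda|}.\qquad∎$$

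An algorithm can ignore users, so we may take $m=\lfloor(1-\epsilon)b/(rH)\rfloor$, which tends to infinity. Choose $i,j$ with $H_{ij}=H$. Then $mr\kappa_{ij}=O(b)$.

Call $\sigma$ *balanced* if $\big||\mathcal V_k|/n-\alpha_k\big|\le n^{-1/3}$ for all $k$. This holds w.h.p., and we condition on such a $\sigma$. Put $\phi_v=\phi(\Lambda_v(j))$ and $W_0=\sum_{v\in\mathcal V_i}\phi_v\le W$. By Chebyshev's inequality it is enough to prove
$$\mathbb EW_0\ge se^{\epsilon b/2},\qquad\operatorname{Var}W_0=o\big((\mathbb EW_0)^2\big).\tag{4}$$
After passing to subsequences there are two cases.

**Case $wq=O(1)$.** By (1), $\psi(t)=m\log(1-r\,\mathbb Eh^t_{ij}(a(Z)))$ with $Z$ as in Proposition 4(d). Lemma 7 gives
$$\log\mathbb E\phi_v\ge-(1+o(1))mrH-O(\sqrt b),$$
which proves the first part of (4).

Let $\phi_v^u$ and $W_0^u$ be computed without user $u$. Since $\log\phi$ is Lipschitz,
$$|\phi_v-\phi^u_v|\le C\phi^u_v\,\mathbf 1_{\zeta_{uv}(j)\ne0},\qquad \phi_v^u\le C\phi_v.$$
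These indicators are independent of $(\phi^u_v)_v$. Each has mean at most $r\kappa_{ij}$, and the product of two distinct ones has mean at most $r^2$. The Efron–Stein inequality yields
$$\operatorname{Var}W_0\le\sum_u\mathbb E(W_0-W_0^u)^2\le Cmr\kappa_{ij}\,\mathbb EW_0+Cmr^2\,\mathbb EW_0^2.$$
In this case $wq\le C\kappa_{ij}$, so $mr^2=O(b/n)=o(1)$. Since $b=o(\mathbb EW_0)$, the second part of (4) follows.

**Case $wq\to\infty$.** Use the version of $W$ defined with $P_u$, and condition on the preferences. Now $\psi(t)=-r\sum_u\chi(h^t_{ij}(P_u))$. The summands are bounded and uniformly Lipschitz in $t$, so the law of large numbers holds uniformly in $t$. By Proposition 4(d), $\min_t\psi(t)=-(1+o(1))mrH$ w.h.p. Lemma 7 again gives the first part of (4).

Given the lists, the $\phi_v$ are independent. The conditional mean of $\phi_v$ is one minus the total variation distance between the laws of the responses to $v$ under labels $i$ and $j$. It is therefore a nonincreasing function of $(\mathbf 1_{v\in\mathcal W_u})_u$.

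The membership indicators of independent uniform subsets of fixed size are negatively associated. In particular, nonincreasing functions of disjoint groups of them have nonpositive covariance (Joag-Dev and Proschan, 1983). Hence $\operatorname{Var}W_0\le\mathbb EW_0$, which completes (4). ∎

### 3.3. Proof of Theorem 2

Condition on a balanced $\sigma$, and let $\omega^u$ be the true composition of $\mathcal W_u$. Fix $v\in\mathcal V_i$ and $j\ne i$. Given the past and $\mathcal W_u$, the bounded variable $\zeta=\zeta_{uv}(j)$ satisfies
$$\mathbb Ee^{-\zeta}=1,\qquad \mathbb E\zeta=q\,\mathbf 1_{v\in\mathcal W_u}\,d_{ij}(\omega^u).$$
Let $\Gamma_v(j)$ be the sum over $u$ of these conditional means.

On bounded intervals $e^{-x}-1+x\ge cx^2$, so $\mathbb E\zeta^2\le C\,\mathbb E\zeta$. Thus $\mathbb Ee^{\theta\zeta}\le\exp((\theta+C\theta^2)\mathbb E\zeta)$ for $\theta\in[0,1]$. Markov's inequality for the resulting supermartingale, with $\theta=b^{-1/2}$, shows that
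$$\Lambda_v(j)\le(1+Cb^{-1/2})\,\Gamma_v(j)+b^{3/4}\tag{5}$$
with probability at least $1-e^{-b^{1/4}}$. So w.h.p. (5) holds for all but $o(n)$ pairs $(v,j)$.

Let $\mu$ be the empirical distribution of the $\omega^u$. By (3), on every outcome there is a pair $i\ne j$ with
$$\sum_{v\in\mathcal V_i}\Gamma_v(j)=mwq\,\alpha_iG_{ij}(\mu)\le mwq\,\alpha_iA\le(1-\epsilon)\alpha_inb.$$
At most $(1-\epsilon/2)\alpha_in$ of these nonnegative terms exceed $(1-\epsilon/2)b$. By (5), w.h.p. at least $cn$ items of $\mathcal V_i$ have $\Lambda_v(j)\le(1-\epsilon/4)b$. Then $W\ge cse^{\epsilon b/4}$, and Lemma 6 applies. ∎

## 4. The ContextScore Algorithm

The algorithm does not estimate $\beta$, which short lists need not identify. It estimates $f$ directly on short contexts. Set
$$m_0=\lceil m/\sqrt b\rceil,\qquad R=\lceil\sqrt{\log b}\,\rceil,\qquad\tau=1/\log b,\qquad\rho=b^{-1/9}.$$
The rated items of each user are put in uniformly random order. If a step below is infeasible, the output is arbitrary.

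By Proposition 4(c), either hypothesis of Theorem 3 implies
$$m_0r\kappa_*\ge c\sqrt b,\qquad m_0=o(m).\tag{6}$$
We will also use $b\le\log n$ and $C^R=b^{o(1)}$.

### 4.1. Training (the Context step)

Training uses two batches of $m_0$ users with random assignment.

**Rough labels.** Cut the rated list of each user in the first batch into consecutive disjoint pairs. Let $N$ be the total number of pairs.

- If $N<nb^{1/4}$, let $y_v$ be the mean rating of $v$, or zero if $v$ has none.
- Otherwise form
$$Y=\frac{n(n-1)}N\sum_u\ \sum_{\text{pairs }(v,v')\text{ of }u}X_{uv}X_{uv'}\,e_ve_{v'}^\top.$$
Let $\hat M$ minimize $\|\hat M-Y\|_F^2$, to additive accuracy $1$, over positive semidefinite matrices with diagonal at most $1$. Let $y_v$ be row $v$ of $\hat M/\sqrt n$.

By exhaustive search, choose $K$ of the points $y_v$ as centers so as to minimize the sum of squared distances to the nearest center. Assignment to the nearest center defines labels $\hat\sigma$ and clusters $\hat{\mathcal V}_k$.

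**Context tables.** For $\mathbf k$ of length $1\le\ell\le KR+1$, consider the users of the second batch whose first $\ell$ rated items exist and have estimated labels $\mathbf k$. Let $\hat f(\mathbf k;\cdot)$ be the empirical law of their first $\ell$ ratings, or the uniform law if there is no such user. On the empty list, $\hat f=1$.

Define $\hat a_i(z)$ from $\hat f$ as in Section 3.1 and clip it to $[\tau,1-\tau]$, using $1/2$ if the denominator vanishes. Put $\hat\xi_{ij}(z,x)=\xi_{ij}(\hat a(z),x)$, except that
$$\hat\xi_{ij}(\emptyset,x)=0\quad\text{if }|\hat a_i(\emptyset)-\hat a_j(\emptyset)|\le\tau.$$
This exception keeps uninformative single ratings from overwhelming the signal when $wq\to0$.

For the analysis, let $\ell_0\ge0$ be the largest $\ell\le KR$ with $\mathbb P(\nu\ge\ell)\ge\kappa_*b^{-1/4}$.

**Lemma 8.** *Under (6), the following hold w.h.p. after renaming the clusters. The labeling $\sigma$ is balanced, $\hat\sigma$ has at most $\rho n$ errors, and $|\hat f-f|\le b^{-1/10}$ on all lists of length at most $\ell_0+1$.*

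The proof is in Appendix C. From now on we condition on $\sigma$ and on training data with these properties.

### 4.2. Classification (the Score step)

For $v\in\mathcal R_u$, keep the first $R$ items of $\mathcal R_u\setminus\{v\}$ in each $\hat{\mathcal V}_k$, or all of them if there are fewer. Their estimated labels and ratings form the context $\hat Z_{uv}$. The *scores* of a batch of users are
$$S_v(i,j)=\sum_{u:\,v\in\mathcal R_u}\hat\xi_{ij}(\hat Z_{uv},X_{uv})=-S_v(j,i).$$
The *winner* for $v$ is the label $i$ with $S_v(i,j)>0$ for all $j\ne i$. It is arbitrary if no such label exists.

**Random assignment.** Output the winners computed from the remaining $m-2m_0$ users.

**Adaptive assignment.** Training is the first round. To estimate (3), let $\hat\alpha_i=|\hat{\mathcal V}_i|/n$. Let $\hat d_{ij}(\omega)$ be the mean of $\hat\xi_{ij}((\mathbf k,\mathbf x),x)$ when $\mathbf k$ is the label list of $Z^R_{\omega,i}$ and $(\mathbf x,x)\sim\hat f(\mathbf k,i;\cdot)$. Solve (3) with these estimates, obtaining $\hat\mu$ and $\hat A$. Put
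$$\gamma=\max(\sqrt\rho,\,w/n),\quad m_2=\lceil\sqrt\gamma\,m\rceil,\quad m_1=m-2m_0-m_2,\quad T=\tfrac12(b+mr\hat A).$$

- *Second round.* For each of $m_1$ users, independently draw $\omega\sim\hat\mu$ and assign $\omega_k$ uniformly chosen items from each $\hat{\mathcal V}_k$. Confirm the label $\hat\sigma(v)$ if $S_v(\hat\sigma(v),j)\ge T$ for all $j\ne\hat\sigma(v)$.
- *Third round.* Let $U$ be the union of the unconfirmed items and $\lceil\gamma n\rceil$ arbitrary items of each $\hat{\mathcal V}_k$. The added items supply contexts. Give each of $m_2$ users a uniform $w$-subset of $U$. Each unconfirmed item receives its winner in this batch.

The next lemma compares the scores with exact log-likelihood ratios, uniformly over compositions. It is proved in Appendix D.

**Lemma 9.** *For each $k$, let $U_k\subset\hat{\mathcal V}_k$ have at least two items, of which at most a fraction $\sqrt\rho$ are mislabeled. Assign to a fresh user $u$ a uniform $\omega_k$-subset of each $U_k$. Fix $v\in U_l$ with $\omega_l\ge1$, and condition on $v\in\mathcal R_u$.*

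*There is a context $Z\sim Z_{\omega,l}$, generated from $P_u$ and independent of $X_{uv}$ given $P_u$, such that $\hat\xi=\hat\xi_{ij}(\hat Z_{uv},X_{uv})$ and $\xi=\xi_{ij}(a(Z),X_{uv})$ satisfy*
$$\mathbb E\big[|\hat\xi-\xi|\,e^{|\hat\xi|}\big]=o(\kappa_{ij}).$$
*Moreover, $\hat d_{ij}(\omega)=d_{ij}(\omega)+o(\kappa_{ij})$ for every composition with $\omega_i\ge1$. Both bounds are uniform.*

When $\sigma(v)=i$, the lemma, (1) and Proposition 4(a) give, uniformly in $t\in[0,1]$,
$$\mathbb Ee^{-t\hat\xi}=1-\mathbb Eh^t_{ij}(a(Z))+o(\kappa_{ij}),\qquad\mathbb E\hat\xi=\mathbb E\,\mathrm{kl}_{ij}(a(Z))+o(\kappa_{ij}),\qquad\mathbb E\hat\xi^2=O(\kappa_{ij}).\tag{7}$$
By averaging over $\omega$, these statements also apply to a uniform $w$-subset of $\bigcup_kU_k$. The labels of $Z$ are then drawn without replacement from the estimated labels of the other items in this set.

### 4.3. Proof of Theorem 3

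In each case we show that, conditionally on events of probability $1-o(1)$, the expected number of errors is $o(s)$. Markov's inequality then gives the result.

**Part (i).** Write $m'=m-2m_0$. An item $v\in\mathcal V_i$ is misclassified only if $S_v(i,j)\le0$ for some $j\ne i$. Since $mrH\ge(1+\epsilon)b$ and $ne^{-b}=s$, it suffices to show that
$$\mathbb P(S_v(i,j)\le0)\le\exp\big(-(1-o(1))\,mrH_{ij}\big).\tag{8}$$
Apply Lemma 9 with $U_k=\hat{\mathcal V}_k$, and pass to subsequences.

If $wq=O(1)$, then (7) and Proposition 4(c,d) provide a $t$ with $\mathbb Ee^{-t\hat\xi}=1-(1+o(1))H_{ij}$. Chernoff's bound is then $(1-(1+o(1))rH_{ij})^{m'}$, which proves (8).

If $wq\to\infty$, let $t$ maximize $\mathbb E\chi(h^t_{ij}(P))$ and put
$$g(p)=1-\mathbb E[e^{-t\hat\xi}\mid P_u=p,\ v\in\mathcal R_u].$$
Lemma 9 and Proposition 4(d) give $\mathbb E|g(P)-h^t_{ij}(P)|\to0$. Condition on the preferences. By Chernoff's bound and concavity of the logarithm,
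$$\log\mathbb P(S_v(i,j)\le0)\le\sum_u\log(1-rg(P_u))\le-r\sum_u\chi(h^t_{ij}(P_u))+\frac r{2\eta}\sum_u|g(P_u)-h^t_{ij}(P_u)|.$$
Here $H_{ij}=\Theta(1)$. By Chebyshev's and Markov's inequalities, the right side is $-(1+o(1))mrH_{ij}$ w.h.p. The function $g$ depends on $v$ only through $(\sigma(v),\hat\sigma(v))$, so this holds for all items at once. This proves (8).

**Part (ii).** Since $w=o(n)$, we have $\gamma\to0$ and $m_1=(1-o(1))m$, and all assignments are feasible.

*The learned design is nearly optimal.* For every composition with $\omega_i\ge1$,
$$\kappa_{ij}\le C\,(d_{ij}(\omega)+A).\tag{9}$$
If $\mathbb EP_i\neq\mathbb EP_j$, this follows from Proposition 4(b). Otherwise $\kappa_{ij}=\kappa_*=\Theta(A)$. By (9) and Lemma 9, the estimate of $G_{ij}(\mu)$ has error $o(G_{ij}(\mu)+A)$, uniformly in $\mu$. Hence
$$\hat A=(1+o(1))A,\qquad\min_{i\ne j}G_{ij}(\hat\mu)\ge(1-o(1))A.$$
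Put $B=mrA\ge(1+\epsilon)b$ and $\delta=\epsilon/(4+4\epsilon)$. For large $n$,
$$b+\delta B\le T\le(1-\delta)B.$$

*Few wrong labels are confirmed.* Let $\sigma(v)=i$ and $\hat\sigma(v)=j\ne i$. Confirmation requires $S_v(i,j)\le-T$. Take $t=1-\delta/2$. By (7) and Proposition 4(b), $\mathbb Ee^{-t\hat\xi}\le1$ if $\mathbb EP_i\ne\mathbb EP_j$, and $\mathbb Ee^{-t\hat\xi}\le1+o(A)$ otherwise. Each user rates $v$ with probability at most $Cr$. The probability of confirmation is thus at most
$$e^{-tT+o(B)}\le e^{-b-\delta B/4}=o(s/n).$$

*Most correct labels are confirmed.* Let $\sigma(v)=\hat\sigma(v)=i$. A user with composition $\omega$ rates $v$ with probability $r\omega_i/(w\hat\alpha_i)$. By (7) and (9), $S_v(i,j)$ has mean
$$(1+o(1))\,mrG_{ij}(\hat\mu)\ge(1-o(1))B$$
and variance $O(mrG_{ij}(\hat\mu))$. By Chebyshev's inequality, $v$ is left unconfirmed with probability $O(1/b)=o(\rho)$. So w.h.p. at most $2\rho n=o(\gamma n)$ items are unconfirmed in total.

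*The third round resolves the rest.* Condition on such an outcome. Each $U_k=U\cap\hat{\mathcal V}_k$ has size $(1+o(1))\gamma n$, and its mislabeled fraction is at most $\rho/\gamma\le\sqrt\rho$. Each label occurs in $Z$ with probability at least $\kappa/(2K)$.

For $v\in U\cap\mathcal V_i$, (7) and Proposition 4(b) give $\mathbb Ee^{-\hat\xi/2}\le1-c\kappa_{ij}$. Each user rates $v$ with probability at least $cr/\gamma$. The winner is therefore wrong with probability at most
$$K\exp(-c\,m_2r\kappa_*/\gamma)\le K\exp(-c'b/\sqrt\gamma)=o(s/n).\qquad∎$$

## 5. Numerical Examples

Take $K=2$, $\alpha=(\frac12,\frac12)$ and $q=1$. All values below come from the formulas above.

**Opposite tastes.** In the experiments of Ok et al., $P$ is $(0.8,0.2)$ or $(0.2,0.8)$ with equal probability. For $w=2$ the posterior mean $a$ is $(0.68,0.32)$ or its reverse. The table gives numbers of ratings in units of $n\log(n/s)$.

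| List length | Conjectured, $1/D$ | Random, $1/H$ | Adaptive, $1/A$ |
|---|---|---|---|
| $w=2$ | 14.41 | 14.91 | 3.69 |
| $w\to\infty$, $w=o(n)$ | 4.48 | 5.00 | 1.20 |

**An unbounded gap.** Let $P=(p,1-p)$ be deterministic and $w=o(n)$. Then $H\to1-2\sqrt{p(1-p)}$, while $D=-\log\big(2\sqrt{p(1-p)}\big)$. The ratio $D/H$ diverges as $p\to0$.

**The composition of lists matters.** Let $w=2$, $P_2=\frac12$, and $P_1=\frac12\pm x$ with equal probability. Only a rating of cluster 1 is a useful context. Put $d=\mathrm{kl}(\frac12+2x^2,\frac12)$ and $d'=\mathrm{kl}(\frac12,\frac12+2x^2)$. Then $G_{12}=2d\,\mu(2,0)$ and $G_{21}=d'\mu(1,1)$, so
$$\frac1A=\frac1{2d}+\frac1{d'}.$$
The optimal design never shows two items of cluster 2 together.

## 6. Conclusion

Collaborative clustering with fewer than $s$ errors takes $(1+o(1))\,n\log(n/s)/H$ ratings under random assignment. Under adaptive assignment of sublinear lists it takes $(1+o(1))\,n\log(n/s)/A$.

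The adaptive constant for lists of length proportional to $n$ is not determined here. Theorem 2 still holds in that regime, but it cannot always be tight, since $w=n$ leaves nothing to choose. The tuning of ContextScore is asymptotic, and we make no claim about its performance at small $n$.

## Appendix A. Proof of Proposition 4

Let $Q=\mathbb E[PP^\top]$. Its rows are distinct, because $Q_{ii}-2Q_{ij}+Q_{jj}=\mathbb E(P_i-P_j)^2>0$.

**(a)** If $\mathbb EP_i=\mathbb EP_j$, then $a_i=a_j$ on the empty context. Otherwise $\kappa_{ij}=1$.

**(b)** The upper bounds follow from (a). The functions $h^t_{ij}$ and $\mathrm{kl}_{ij}$ are convex, and positive when $a_i\ne a_j$. Conditionally on the labels, Jensen's inequality shows that deleting ratings from the context cannot increase their expectations.

If $\mathbb EP_i\ne\mathbb EP_j$, delete all ratings. Otherwise choose $k$ with $Q_{ik}\ne Q_{jk}$. With probability $\Omega(\kappa)$ the context contains a rating of label $k$, and we keep only that rating. It equals $1$ with probability at least $\eta$, and then $a_i-a_j=(Q_{ik}-Q_{jk})/\mathbb EP_k\ne0$.

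**(c)** The bounds on $H_{ij}$ and the upper bound on $A$ follow from (a) and (b). Let $\mu$ be multinomial with parameters $(w,\alpha)$. Then $\mu(\omega)\omega_i/(w\alpha_i)$ is the multinomial $(w-1,\alpha)$ probability of $\omega-e_i$. Hence
$$A\ge\min_{i\ne j}\mathbb E\,\mathrm{kl}_{ij}(a(Z_\alpha))\ge c\kappa_*.\tag{10}$$

**(d)** Let $wq=O(1)$. Given $\nu$, the label lists of $Z$ and $Z_\alpha$ are within total variation distance $o(1)\nu+\nu^2/(n-1)$. Since $\mathbb E\nu^2=O(\kappa)$, the two contexts are within distance $o(\kappa)$. Now use (c) and $r\to0$.

Let $wq\to\infty$. In both $Z$ and $Z_\alpha$, the number $N_k$ of ratings with label $k$ tends to infinity in probability. The posterior mean has mean squared error at most that of the empirical mean, so $\mathbb E(a_k-P_k)^2\le\mathbb E\min(1,1/N_k)\to0$. Lipschitz continuity and $H_{ij}=\Theta(1)$ give the claim.

**(e)** For $y\in\mathbb N^K$, let $\Phi(y)=\mathbb E\|a\|^2$ for a context with $y_k$ ratings of each label $k$. For $y'\le y$, the difference $\Phi(y)-\Phi(y')$ is the mean squared distance between the posterior means of the two nested contexts. So $\Phi$ is bounded and nondecreasing.

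Put $\delta_R^2=\sup_y[\Phi(y)-\Phi(y\wedge R)]$. The stated inequality follows by conditioning on the labels, since the empty context contributes nothing.

To see that $\delta_R\to0$, take any sequence $y^R$ with $R\to\infty$. Pass to a subsequence on which each coordinate is constant or tends to infinity. Then $\Phi(y^R)$ and $\Phi(y^R\wedge R)$ both converge to the supremum of $\Phi$ over the vectors with those constant coordinates. ∎

## Appendix B. Proof of Proposition 5

Fix $i\ne j$ and let $t$ maximize $\mathbb Eh^t_{ij}(a(Z_\alpha))$. Let $g(\mathbf k)$ be the conditional mean of $h^t_{ij}(a(Z_\alpha))$ given the label list $\mathbf k$. Since $r\to0$,
$$\mathbb Eg=(1+o(1))H_{ij}\ge c\kappa_{ij}.$$

As $h^1_{ij}=0$, Lipschitz continuity and Proposition 4(a) give $\mathbb Eg\le C(1-t)\kappa_{ij}$. So $t$ is bounded away from $1$. The inequality $1-e^{-x}\le x$ and (1) give $h^t_{ij}\le t\,\mathrm{kl}_{ij}$. With (10), this proves $A\ge(1+c)H$.

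Ok et al. define $D=\min_{i\ne j}\mathbb E\Delta_{ij}(\nu+1)$, where
$$\Delta_{ij}(\lambda)=\min_y\max_{l\in\{i,j\}}\ \mathbb E_{\mathbf k\sim\alpha^{\otimes(\lambda-1)}}\,\mathrm{KL}\big(y(\mathbf k)\,\|\,f(\mathbf k,l;\cdot)\big)$$
and $y(\mathbf k)$ ranges over mixtures of $f_i=f(\mathbf k,i;\cdot)$ and $f_j=f(\mathbf k,j;\cdot)$. For every distribution $y$, Jensen's inequality gives
$$(1-t)\,\mathrm{KL}(y\|f_i)+t\,\mathrm{KL}(y\|f_j)\ge-\log\sum f_i^{1-t}f_j^t=-\log(1-g)\ge g+g^2/2.$$
The variable $g$ is nonzero with probability at most $\kappa_{ij}$, so $\mathbb Eg^2\ge(\mathbb Eg)^2/\kappa_{ij}\ge c\,\mathbb Eg$. Hence $\mathbb E\Delta_{ij}(\nu+1)\ge(1+c/2)\,\mathbb Eg$ for every pair $i\ne j$. ∎

## Appendix C. Proof of Lemma 8

Condition on a balanced $\sigma$. The number $\lambda_u=|\mathcal R_u|\sim\mathrm{Bin}(w,q)$ satisfies
$$\mathbb E[\lambda_u\mathbf 1_{\lambda_u\ge\ell}]=wq\,\mathbb P(\nu\ge\ell-1).\tag{11}$$
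We first show that w.h.p. there are points $\theta_1,\dots,\theta_K$, at mutual distance at least $c$, such that
$$\mathcal E:=\sum_v\|y_v-\theta_{\sigma(v)}\|^2=O_{\mathbb P}(nb^{-1/8}).\tag{12}$$

**Few pairs.** Suppose two clusters have the same mean rating. Then $\kappa_*=\kappa$, and (6) and (11) give $\mathbb EN\ge m_0wq\kappa/3\ge cn\sqrt b$. Also $\operatorname{Var}N\le n\,\mathbb EN$, so w.h.p. the branch $N<nb^{1/4}$ is not used.

If all mean ratings differ, take $\theta_k=\mathbb EP_k$ in this branch. Each item receives $\mathrm{Bin}(m_0,r)$ independent ratings. Its mean rating therefore has mean squared error at most $2/(m_0r)=O(b^{-1/2})$, and (12) holds.

**Many pairs.** Condition on the $\lambda_u$, with $N\ge nb^{1/4}$. Put $N_u=\lfloor\lambda_u/2\rfloor$, $M_{vv'}=Q_{\sigma(v)\sigma(v')}$ and $\bar Q=N^{-1}\sum_uN_uP_uP_u^\top$. The matrix $\bar Q$ has mean $Q$, and its entries have variance at most $\sum_uN_u^2/N^2\le n/N$.

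Condition further on the preferences. Then $\mathbb EY_{vv'}=\bar Q_{\sigma(v)\sigma(v')}$ for $v\neq v'$, and $Y_{vv}=0$. For $x,x'\in\{\pm1\}^n$, consider
$$F=\sum_u\sum_{\text{pairs }(v,v')\text{ of }u}x_vx'_{v'}X_{uv}X_{uv'}.$$
Reveal the $2N$ positions one at a time, each with its item and an independent uniform variable that determines its rating. Two outcomes at a position can be coupled by exchanging the two items in the rest of that user's list. This changes at most two terms of $F$, so the Doob martingale has increments bounded by $4$.

Azuma's inequality gives $\mathbb P(|F-\mathbb EF|>12\sqrt{nN})\le2e^{-9n/4}$. Write $\|L\|_{\infty\to1}=\max_{x,x'\in\{\pm1\}^n}x^\top Lx'$. A union bound over the $4^n$ choices of signs, together with the estimate on $\bar Q$, yields
$$\|Y-M\|_{\infty\to1}=O_{\mathbb P}\big(n^2\sqrt{n/N}+n\big)=O_{\mathbb P}(n^2b^{-1/8}).$$

Grothendieck's inequality implies that $|\langle L,M'\rangle|\le2\|L\|_{\infty\to1}$ for every real matrix $L$ and every positive semidefinite $M'$ with diagonal at most $1$ (see Guédon and Vershynin, 2016). The matrix $M$ is feasible for the program defining $\hat M$, so
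$$\|\hat M-M\|_F^2\le2\langle Y-M,\hat M-M\rangle+1\le8\|Y-M\|_{\infty\to1}+1.$$
This proves (12) with $\theta_k=n^{-1/2}(Q_{k\sigma(v)})_v$. These points are separated because the rows of $Q$ are distinct.

**Rounding.** Choosing in each cluster the point closest to $\theta_k$ gives cost at most $4\mathcal E$. Let $\hat\theta(v)$ be the center assigned to $v$ by the algorithm. The triangle inequality gives $\sum_v\|\hat\theta(v)-\theta_{\sigma(v)}\|^2\le9\mathcal E$.

Take disjoint balls of a fixed radius around the $\theta_k$. For all but $O(\mathcal E)$ items, $\hat\theta(v)$ lies in the ball around $\theta_{\sigma(v)}$. W.h.p. every cluster contains such an item, so each ball holds exactly one center. All these items are then labeled correctly, and the number of errors is $O_{\mathbb P}(nb^{-1/8})=o_{\mathbb P}(\rho n)$.

**Tables.** Fix $\mathbf k$ of length $1\le\ell\le\ell_0+1$. By (11) and $\lambda_u\le n$, we have $\mathbb P(\lambda_u\ge\ell)\ge r\kappa_*b^{-1/4}$. Given $\lambda_u\ge\ell$, the first $\ell$ estimated labels equal $\mathbf k$ with probability at least $(\alpha_{\min}/2)^\ell\ge b^{-o(1)}$.

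By (6), the number of users contributing to $\hat f(\mathbf k;\cdot)$ is binomial with mean at least $b^{1/4-o(1)}$. It exceeds half its mean except with probability $b^{-1/4+o(1)}$.

The rating vectors of these users are i.i.d. Each of the $\ell$ items is mislabeled with probability at most $C\rho$, so their common law is within total variation distance $C\ell\rho$ of $f(\mathbf k;\cdot)$. By Chebyshev's inequality, an empirical frequency deviates from its mean by more than $b^{-1/9}$ with probability at most $b^{-1/36+o(1)}$. There are $b^{o(1)}$ pairs $(\mathbf k,\mathbf x)$, so a union bound finishes the proof. ∎

## Appendix D. Proof of Lemma 9

On the lists in question $f\ge\eta^{KR+1}=b^{-o(1)}$. Lemma 8 therefore gives $\|\hat a-a\|_\infty\le b^{-1/11}$ on contexts of length at most $\ell_0$. Since $b^{-1/11}=o(\tau)$ and $\tau\to0$, the exception for the empty context applies exactly when $\mathbb EP_i=\mathbb EP_j$.

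To construct $Z$, take all items of $\mathcal R_u\setminus\{v\}$ with their estimated labels. Replace the rating of each mislabeled item of $U_k$ by a fresh $\mathrm{Bernoulli}(P_{u,k})$ variable. This context has the required law and conditional independence.

Call the outcome *bad* if $\hat Z_{uv}\ne Z^R$ or if $Z^R$ has length greater than $\ell_0$. Given the labels of $Z$, each retained item is mislabeled with probability at most $2\sqrt\rho$. By this and the definition of $\ell_0$,
$$\mathbb P(\text{bad})\le2KR\sqrt\rho\,\kappa+\kappa_*b^{-1/4}.$$
Clipping ensures that $|\hat\xi|\le\log\log b$, so $|\hat\xi-\xi|e^{|\hat\xi|}\le\log^2b$ for large $n$. Bad outcomes thus contribute $o(\kappa_{ij})$.

On the other outcomes $\hat\xi$ is bounded, and
$$|\hat\xi-\xi|\le Cb^{-1/11}+C\|a(Z^R)-a(Z)\|.$$
The left side vanishes when $Z$ is empty and $\mathbb EP_i=\mathbb EP_j$. By Proposition 4(e), these outcomes contribute at most $C\kappa_{ij}b^{-1/11}+C\kappa\delta_R=o(\kappa_{ij})$. This proves the first claim.

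For the second claim, take $Z\sim Z_{\omega,i}$ and a further rating $X$ of cluster $i$. When $\mathbf k$ has length at most $\ell_0$, the laws $\hat f(\mathbf k,i;\cdot)$ and $f(\mathbf k,i;\cdot)$ are within total variation distance $2^{KR}b^{-1/10}$. Couple the sample defining $\hat d_{ij}(\omega)$ with $(Z^R,X)$ accordingly.

A failure of this coupling costs nothing when $\mathbf k$ is empty and $\mathbb EP_i=\mathbb EP_j$. Failures therefore contribute at most $\kappa_{ij}2^{KR}b^{-1/10}\log^2b=o(\kappa_{ij})$. Longer lists and successful couplings are bounded as above. None of these estimates depends on $\omega$, $v$ or the sets $U_k$. ∎
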